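# Score matching equals maximum likelihood on infinite-dimensional models

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study the models on which score matching is asymptotically efficient. Nagai and Yano characterized them by the condition that the Fisher and Wasserstein score functions have the same span. We integrate this condition: on an open dense set, an efficient model splits into foliations whose leaves are curves or *exact* models, on which the score matching and likelihood objectives agree. Our main result is that exact models on $\mathbb R^p$ can be infinite-dimensional for every $p\ge2$, and that they pass arbitrarily close to every density. On the line, an exact model has only one parameter. The proof builds nonlinear electrical networks into a density.

## 1 Introduction

Let $q_\theta=\tilde q_\theta/Z(\theta)$ be a family of densities on $\mathbb R^p$. Score matching (Hyvärinen, 2005) estimates $\theta$ without evaluating $Z(\theta)$, by minimizing the sample mean of
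$$H(x,\theta)=\tfrac12\|\nabla\log q_\theta(x)\|^2+\Delta\log q_\theta(x).$$

Nagai and Yano (2026a) analyzed this estimator within Stein's method of moments (Ebner et al., 2025). Their Theorem 3 says that it is asymptotically efficient exactly when the Fisher and Wasserstein scores have the same span. This criterion concerns one parameter value at a time. Imposed throughout a model, it is an overdetermined system of nonlinear partial differential equations. The criterion does not say what its solutions look like, or how many parameters they can have.

In this paper, we address both questions. Call a model *exact* if there are a constant $\lambda>0$ and a function $c$ such that
$$H(x,\theta)=-\lambda\log q_\theta(x)+c(x)\qquad\text{for all }x,\theta.\tag{1}$$
On an exact model, and on each of its subsets, score matching and maximum likelihood return the same estimates for every sample.

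We first strengthen the span criterion to a decomposition of efficient models into curves and exact models (Theorem 1). We then construct exact models with infinitely many parameters in every dimension $p\ge2$ (Theorem 2). The restriction $p\ge2$ is necessary.

### 1.1 Literature review and contributions

Score matching equals maximum likelihood for the normal family (Hyvärinen, 2005) and for Gaussian concentration models given by Jordan algebras (Forbes and Lauritzen, 2015). Nagai and Yano (2026a) added the family proportional to $x^{2\beta}e^{-\theta x^2}$, and Nagai and Yano (2026b) extended the span criterion to other scoring rules. Koehler et al. (2023) bounded the loss of efficiency by isoperimetric constants.

These efficient models are exponential families with statistics of degree at most two. They therefore have at most $p(p+3)/2$ parameters. Theorem 2 shows that no bound in terms of $p\ge2$ exists, even for smooth, strictly positive densities and under the stronger property (1).

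Several tools are borrowed.

- Identity (1) is a stationary logarithmic Schrödinger equation (Białynicki-Birula and Mycielski, 1976) for $\sqrt{q_\theta}$, with a potential.
- The bracket computation in Theorem 1 is the one used for Codazzi tensors (Derdziński, 1981).
- Thickening a graph to obtain a multiple eigenvalue follows Colin de Verdière (1987).
- Encoding a computation by Lagrange multipliers is the formulation of back-propagation in LeCun (1988). Crossings are removed by the classical star–mesh transformation.

A multiple eigenvalue gives efficiency at a single parameter value, which is finitely many conditions. Identity (1) is infinitely many. The new ingredient is a network that approximates an analytic function with a mass bound *independent of the accuracy* (Proposition 2). It lets us cancel all errors in infinitely many stages while keeping the density integrable.

### 1.2 Organization

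Section 2 fixes notation and recalls the span criterion. Section 3 contains the main results. Section 4 gives the construction, and Section 5 concludes. Appendix A lists the regularity conditions. Appendices B and C prove the auxiliary results of Section 4.

## 2 Preliminaries

Gradients are taken in $x$. Put
$$s_j=\partial_{\theta_j}\log q_\theta,\qquad \mathcal A_\theta f=\frac{\nabla\cdot(q_\theta f)}{q_\theta},\qquad L_\theta v=\mathcal A_\theta\nabla v.$$
Differentiating $H$ gives
$$\partial_{\theta_j}H=L_\theta s_j.\tag{2}$$

We use two facts about smooth $f$ and $v$. Both follow by inserting cutoffs $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$.

* **(S1)** If $f$ and $\mathcal A_\theta f$ are integrable, then $\mathrm E_\theta[\mathcal A_\theta f]=0$.
* **(S2)** If $v$ is bounded and $L_\theta v$ is integrable, then $\nabla v\in L^2(q_\theta)$, and hence $\mathrm E_\theta[L_\theta v]=0$.

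For (S2), integration by parts gives $\mathrm E_\theta[\chi^2\|\nabla v\|^2]\le2\mathrm E_\theta|vL_\theta v|+4\mathrm E_\theta[v^2\|\nabla\chi\|^2]$.

For a regular $d$-parameter model (Appendix A), let
$$I=\mathrm E_\theta[ss^\top],\qquad G_{jk}=\mathrm E_\theta\langle\nabla s_j,\nabla s_k\rangle,\qquad U=\mathrm E_\theta[(L_\theta s)(L_\theta s)^\top].$$
The model is *efficient at $\theta$* if the asymptotic variance $G^{-1}UG^{-1}$ of score matching equals $I^{-1}$. It is *efficient* if this holds at every $\theta$. The Wasserstein scores (Li and Zhao, 2023) are centered solutions of $L_\theta\Phi_j=-s_j$.

**Lemma 1** (Nagai and Yano, 2026a, Theorem 3). *A regular model is efficient at $\theta$ if and only if every $L_\theta s_j$ lies in the span of $s_1,\dots,s_d$. In that case $L_\theta s=-GI^{-1}s$, and $\Phi=IG^{-1}s$ is the vector of Wasserstein scores.*

*Proof.* By (S1), $G=-\mathrm E_\theta[(L_\theta s)s^\top]$. Hence $-GI^{-1}s$ is the projection of $L_\theta s$ onto the span of the scores. The residual has covariance $U-GI^{-1}G$. ∎

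## 3 Main results

### 3.1 A canonical decomposition of efficient models

The first theorem identifies the pieces of which every efficient model is made.

**Theorem 1.** *Consider a regular model on a connected open set $\Theta\subset\mathbb R^d$.*

1. *The model is efficient if and only if the following holds near every point of an open dense subset of $\Theta$: the tangent bundle is a Fisher-orthogonal sum of integrable distributions, each leaf of which is an efficient one-parameter model or an exact model.*
2. *If $d\ge2$, then all one-parameter submodels are efficient if and only if the model is exact.*
3. *If $p=1$ and the model is exact, then $d=1$.*

*Proof.* Suppose the model is efficient. Put $l=\log q_\theta$ and $\Lambda=I^{-1}G$. By (2) and Lemma 1, every vector field $X$ on $\Theta$ satisfies
$$XH=-(\Lambda X)l.\tag{3}$$
Evaluating (3) at $d$ points for which the matrix $(s_j(x_k))$ is invertible shows that $\Lambda$ is smooth. It is positive and self-adjoint for the Fisher metric. On an open dense set its multiplicities are locally constant, so its eigenvalues and eigenspaces are smooth there.

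Let $X,Y$ lie in the eigenspace of $\lambda(\theta)$. Applying (3) to $X$, $Y$ and $[X,Y]$, and using the linear independence of the scores, we get
$$(\Lambda-\lambda)[X,Y]=(X\lambda)Y-(Y\lambda)X.$$
The left side lies in the range of $\Lambda-\lambda$ and the right side in its kernel, so both vanish. Thus the eigenspaces are integrable. If their dimension is at least two, $\lambda$ is constant on each leaf, and (3) integrates to (1) there. One-dimensional leaves are efficient by Lemma 1.

Conversely, such a splitting puts $\partial_{\theta_j}H$ in the span of the scores on a dense set. This is a closed condition, since it says that all determinants of the values of $s_1,\dots,s_d,\partial_{\theta_j}H$ at $d+1$ points vanish. This proves part 1.

If all one-parameter submodels are efficient, every $a^\top s$ with $a\ne0$ is an eigenfunction of $L_\theta$. Then $\Lambda$ is scalar, and the argument above applies with $\Theta$ as the only leaf. Conversely, (1) gives $L_\theta s=-\lambda s$. This proves part 2.

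Finally, let $p=1$ and $L_\theta s_j=-\lambda s_j$ for $j=1,2$. The Wronskian $q_\theta(s_1s_2'-s_2s_1')$ is constant and integrable over $\mathbb R$, hence zero. So $s_1$ and $s_2$ are linearly dependent, contrary to regularity. ∎

### 3.2 Exact models with infinitely many parameters

In higher dimensions, the restriction in part 3 disappears completely.

**Theorem 2.** *Let $p\ge2$. Let $\pi$ be a smooth positive density on $\mathbb R^p$, let $K$ be compact, and let $\varepsilon>0$. For every $\lambda>0$ outside a discrete set, there are smooth positive probability densities $q_\theta$ on $\mathbb R^p$, indexed by the open unit ball of the real sequence space $\ell^\infty$, with the following properties.*

1. *The family satisfies (1).*
2. *The density $q_0$ is proportional to $\pi$ on $K$, and $\|q_0-\pi\|_{L^1}<\varepsilon$.*
3. *The map $\theta\mapsto q_\theta$ is injective, and $1/2\le q_\theta/q_0\le2$.*
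4. *Every finite-dimensional affine slice is a regular model, real analytic in $\theta$. On it, each $\theta$-derivative of $\log q_\theta(x)$ is bounded in $(x,\theta)$.*

In particular, for every $d$ there is an identifiable $d$-parameter model on the plane, with nonsingular Fisher information, on which score matching is maximum likelihood. Efficiency places no restriction on the Fisher metric either.

**Corollary 1.** *Let $p\ge2$. Every compact Riemannian manifold parametrizes, by an immersion, an exact model on $\mathbb R^p$ whose Fisher, Wasserstein and score matching metrics all equal the given metric.*

*Proof.* Dilate $\mathbb R^p$ so that $\lambda=1$. Then $\Phi=s$ and $G=I$, so the three metrics agree. A compact Riemannian manifold has a smooth isometric immersion into every Riemannian manifold of sufficiently large dimension (Gromov, 1986, Section 3.1.7). Take a slice from Theorem 2 as the target. ∎

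**Remark 1** (No exponential subfamilies). Suppose the model contained an exponential family with nonconstant statistic $T$. Differentiating (1) twice along it would show that $\|\nabla T\|$ is a positive constant. Then $T$ is unbounded along its gradient flow, contrary to property 3.

To prove Theorem 2, we need a large family of bounded solutions of one elliptic equation. Let $r\in(0,1/10]$ be the absolute constant chosen in Appendix B. For complex $|\zeta|<1/r$, define $g$ by
$$g(0)=0,\qquad g'(\zeta)=r^{-1}(1+r\zeta)\log(1+r\zeta).\tag{4}$$
Thus $g(\zeta)=\zeta^2/2+r\zeta^3/6+\cdots$. The equation is
$$\nabla\cdot(\rho\nabla z)+\rho\,g'(z)=0.\tag{5}$$

**Proposition 1.** *Let $p\ge2$ and $\epsilon>0$, and let $Q_{-1}\Subset Q_0$ be open cubes centered at the origin. Suppose that $1$ is not a Neumann eigenvalue of $-\pi^{-1}\nabla\cdot(\pi\nabla\,\cdot\,)$ on $Q_0$. Then there is a smooth $\rho>0$ on $\mathbb R^p$ with*
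$$\rho=\pi\ \text{ on }Q_{-1},\qquad \|\rho-\pi1_{Q_0}\|_{L^1}\le2\epsilon,$$
*and there are solutions $z_\theta$ of (5), indexed by complex sequences with $\|\theta\|_\infty<1/4$, such that:*

1. *$z_0=0$, $|z_\theta|\le2$, and $z_\theta$ is real for real $\theta$;*
2. *on finite-dimensional slices, $\theta\mapsto z_\theta\in C^\infty(\mathbb R^p)$ is holomorphic;*
3. *$\|z_\theta-z_{\theta'}\|_\infty\ge\frac12\|\theta-\theta'\|_\infty$ whenever $\|\theta\|_\infty,\|\theta'\|_\infty<1/8$.*

The proof is given in Section 4.

*Proof of Theorem 2.* Choose $Q_{-1}\supset K$, and choose $Q_0$ carrying all but $\epsilon$ of the mass of $\pi$. Take $\lambda$ outside the Neumann spectrum on $Q_0$, which is discrete. After a dilation, we may assume $\lambda=1$.

Put $u_\theta=1+rz_{\theta/8}$ and $\tilde q_\theta=\rho u_\theta^2$. Then $0.8\le u_\theta\le1.2$, and (5) reads $\nabla\cdot(\rho\nabla u_\theta)=-\rho u_\theta\log u_\theta$. Since $H=2\Delta\sqrt{\tilde q_\theta}/\sqrt{\tilde q_\theta}$,
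$$H(x,\theta)-H(x,0)=\frac{2\nabla\cdot(\rho\nabla u_\theta)}{\rho u_\theta}=-\log\frac{\tilde q_\theta(x)}{\rho(x)}.\tag{6}$$

By Cauchy's estimates, all directional derivatives of $\log\tilde q_\theta$ in $\theta$ are bounded. By (2) and (6), a first derivative $\tilde s$ satisfies $L_\theta\tilde s=-\tilde s$. So (S2) gives $\nabla\tilde s\in L^2(q_\theta)$ and $\mathrm E_\theta\tilde s=0$. Hence $Z(\theta)=\int\tilde q_\theta$ is constant, and (6) is (1).

Property 2 holds if $\epsilon$ is small. Part 3 of Proposition 1 gives injectivity. Since difference quotients converge uniformly in $x$, it also shows that the score in a nonzero direction does not vanish identically. The Fisher information of each slice is therefore nonsingular. ∎

## 4 Connections between exact models and electrical networks

On a bounded region, (5) has many solutions, but they carry flux through the boundary. If $\rho$ is to be integrable, this flux must die out at infinity. We pass it through finitely many conical tips and cancel it there with a network. Building the network into the weight creates a much smaller error, which we cancel farther out.

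Polydiscs are closed and centered at the origin. A holomorphic map on a polydisc is continuous on it and holomorphic inside. All such maps below commute with complex conjugation.

**Lemma 2** (Stability). *Let $D$ be a polydisc, $Y$ a complex Banach space, and $y_0\colon D\to Y$ holomorphic. Let $\Psi_0$ be a bounded holomorphic $Y$-valued map on the tube $\{\theta\in D,\ \|y-y_0(\theta)\|<b\}$. Suppose that $\Psi_0(\theta,y_0(\theta))=0$ and that $J_\theta=\partial_y\Psi_0(\theta,y_0(\theta))$ is invertible.*

*Then there is $C$, depending only on $b$, $\sup\|\Psi_0\|$ and $\sup\|J_\theta^{-1}\|$, with the following property. Every holomorphic $\Psi$ with $\eta=\sup\|\Psi-\Psi_0\|\le1/C$ has a holomorphic zero $y(\theta)$ with $\|y-y_0\|\le C\eta$, at which $\partial_y\Psi$ is invertible.*

*Proof.* By Cauchy's estimates, $y\mapsto y-J_\theta^{-1}\Psi(\theta,y)$ is a contraction on a fixed thinner tube when $\eta$ is small. ∎

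The zero is unique in the thinner tube. In our applications, it therefore still commutes with conjugation and satisfies $y(0)=0$.

We also use *elimination*. Suppose a term of an energy is replaced by an expression in additional variables that has a nondegenerate critical point whose value is that term. Then critical points, critical values and nondegeneracy carry over, the last by the Schur complement formula. We write $\operatorname{crit}$ for such a critical value.

### 4.1 Networks

**Definition 1.** A *network* is a finite graph, possibly with multiple edges, drawn without crossings in a disc. Its *terminals* are vertices on the boundary circle, in a prescribed order. Its energy is
$$\tfrac12\sum_{\text{edges }vw}c_{vw}(\zeta_v-\zeta_w)^2+\sum_vU_v(\zeta_v),\qquad c_{vw}>0.$$
It is *logarithmic* if $U_v=-m_vg$ with $m_v\ge0$, and its *mass* is then $\sum m_v$.

The network *computes* $V$ on a polydisc $D$ if, for terminal values $\theta\in D$, the energy has a nondegenerate critical point $y(\theta)$ in the other variables, with value $V(\theta)$. We require that $y$ be holomorphic, $y(0)=0$, and $|y_v|<1$.

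**Proposition 2.** *Let $D'$ be a polydisc with radii at most $1$, contained in the interior of a polydisc $D$. There is a constant $C(D,D')$ with the following property. Every holomorphic $V$ on $D$ with $V(0)=0$ and $\partial V(0)=0$ is a uniform limit on $D'$ of functions computed by logarithmic networks of mass at most $C(D,D')\sup_D|V|$.*

The proof is given in Appendix B.

### 4.2 Media

**Definition 2.** A *medium* is a bounded open set $\Omega\subset\mathbb R^p$ with a weight $\rho>0$ and finitely many *tips*. A tip is an open cone with vertex $P\notin\Omega$ and connected Lipschitz cross-section, cut off at a small radius, on which $\rho$ is a constant multiple of $\|x-P\|^{1-p}$.

Near each vertex, $\Omega$ is a union of tips whose cross-sections have disjoint closures. Away from the vertices, $\Omega$ is Lipschitz and $\rho$ is bounded above and below.

Let $\mathcal H$ be the Sobolev space on $\Omega$ with norm $\|v\|_{\mathcal H}^2=\int\rho(\|\nabla v\|^2+|v|^2)$. Each $v\in\mathcal H$ has a value at each tip (Appendix C). *Test functions* are the elements of $\mathcal H$ with zero tip values.

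**Definition 3.** A *branch* on a polydisc $D$ is a holomorphic map $\theta\mapsto z_\theta\in\mathcal H\cap L^\infty$, with $z_0=0$ and tip values $\theta$, such that
$$\int\rho\,\{\nabla z_\theta\cdot\nabla\phi-g'(z_\theta)\phi\}=0\qquad\text{for all test functions }\phi.$$
We require that no nonzero bounded test function solve the linearized equation. The *action* is
$$F(\theta)=\int\rho\,\{\tfrac12\nabla z_\theta\cdot\nabla z_\theta-g(z_\theta)\}.$$

An *assembly* is a medium together with a logarithmic network, computing some function, whose terminals are all the tips at one vertex $P$. For $p=2$, they are taken in cyclic order. The two energies are added, and the tip values at $P$ become free variables. Branches and actions then refer to the remaining tips.

**Lemma 3** (Three operations). *Suppose that an assembly in case (a), or a medium in cases (b) and (c), has a branch on $D$ of supremum norm less than $2$. Then there are media of the following form.*

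* *(a) Insertion: they agree with $(\Omega,\rho)$ outside balls shrinking to $P$ and have no tips at $P$. Their mass in these balls tends to the mass of the network.*
* *(b) Filling: their domain is $\Omega\cup Q$, their weight on $\Omega$ is $\rho$, and their remaining mass tends to zero. Here $Q$ is any open cube meeting $\Omega$ whose closure contains no vertex, such that $Q\setminus\overline\Omega$ and $\Omega\cup Q$ are Lipschitz away from the vertices.*
* *(c) Smoothing: they have any prescribed weights $\rho_k\to\rho$ a.e. that equal $\rho$ on a fixed neighborhood of the vertices, with $\rho_k/\rho$ uniformly bounded above and below.*

*These media eventually have branches on $D$ of supremum norm less than $2$. Uniformly on $D$, their actions converge to the original action, and their branches converge to the original branch in $L^2$ on $\Omega$ minus any neighborhood of the vertices.*

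To move tip values outward, we use $d$ wires. Choose open balls $O_1,\dots,O_d$ with disjoint closures in the unit ball of $\mathbb R^{p-1}$, and put
$$W_i=\{(x_1,x'):0<x_1<1,\ x'/\min(x_1,1-x_1)\in O_i\}.$$
Each $W_i$ has tips at $0$ and $e_1$. Give $\ell W_i$ the weight $\ell^{2-p}\operatorname{dist}(x/\ell,\{0,e_1\})^{1-p}$, and denote its left and right tip values by $\sigma$ and $t$.

**Lemma 4** (Wires). *There is $\ell(d)>0$ such that, for $\ell\le\ell(d)$, each wire has a branch on $\{|\sigma|,|t|\le3\}$ whose action $S_i$ has the following properties.*

1. *There is a holomorphic $\tau_i$ on $\{|\sigma|\le2\}$, with $\tau_i(0)=0$ and $\tau_i'\ne0$, such that $\partial_tS_i=0$ and $\partial_t^2S_i\ne0$ at $(\sigma,\tau_i(\sigma))$.*
2. *The inverse $\tau_i^{-1}$ is defined on $\{|t|\le1/2\}$. The solution with tip values $(\tau_i^{-1}(t),t)$ is uniformly within $1/32$ of $t$.*

Lemmas 3 and 4 are proved in Appendix C.

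### 4.3 The construction

*Proof of Proposition 1.*

**Choices made in advance.** Take integers $d_n\to\infty$ with $d_0=0$, $d_1=1$ and $d_{n+1}-d_n\in\{0,1\}$. Write $Q_0=(-b_0,b_0)^p$ and put $\ell_n=\min(\ell(d_{n+1}),b_0)$. Let $d_n$ grow so slowly that $\sum\ell_n=\infty$. Fix $\xi_0>b_0$ and set
$$\xi_{n+1}=\xi_n+\ell_n,\qquad P_n=\xi_ne_1,\qquad Q_{n+1}=(-\xi_n-\ell_n/3,\ \xi_n+\ell_n/3)^p.$$
These cubes exhaust $\mathbb R^p$.

Let $R_n$ decrease strictly from $1/2$ to $1/4$, and let $D_n\subset\mathbb C^{d_n}$ be the polydisc of radius $R_n$. In $\mathbb C^{d_n}\times\mathbb C^{d_{n+1}}$, let $E_n$ be the polydisc with radii $(R_n,2)$, and let $E_n'$ have radii $((R_n+R_{n+1})/2,1)$. Put $C_n=C(E_n,E_n')$.

**Induction hypothesis.** We construct media $(\Omega_n,\rho_n)$ with $d_n$ tips at $P_n$. For $n\ge1$, $\Omega_n$ is the union of $Q_n$ and $d_n$ wires from $P_{n-1}$ to $P_n$. The weight is smooth near $\overline Q_{n-1}$. There is a branch $z^n$ on $D_n$, of supremum norm less than $2$ and with action $F_n$, such that
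$$C_n\sup_{D_n}|F_n|<2^{-n}\epsilon,\qquad \sup_{\theta\in D_n}|M_iz^n_\theta-\theta_i|<\tfrac1{16}\quad(i\le d_n).\tag{7}$$
Here $M_i$ is the average over a closed ball, fixed when the index $i$ first appears.

Extend the weights by zero, and write $\bar t$ for the first $d_n$ coordinates of $t\in D_{n+1}$. Consecutive stages will satisfy
$$\rho_{n+1}=\rho_n\text{ on }Q_{n-1},\qquad \|\rho_{n+1}-\rho_n\|_{L^1}<2^{-n}\epsilon,\qquad \sup_t\|z^{n+1}_t-z^n_{\bar t}\|_{L^2(Q_n)}<2^{-n}.\tag{8}$$

Start with $\Omega_0=Q_0$, $\rho_0=\pi$ and $z^0=0$. This is a branch because $g''(0)=1$ is not a Neumann eigenvalue.

**Cancelling the action.** Add $d_{n+1}$ wires from $P_n$ to $P_{n+1}$, with their weights multiplied by $a>0$. Let $N_i(\sigma)=S_i(\sigma,\tau_i(\sigma))$. On $E_n$, define
$$V(\theta,\sigma)=-F_n(\theta)+a\sum_{i\le d_n}(\theta_i-\tau_i(\sigma_i))^2-a\sum_{i\le d_{n+1}}N_i(\sigma_i).$$
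This function and its first derivatives vanish at $0$. By (7), we can fix $a$ so small that $C_n\sup|V|$ plus the mass of the new wires is less than $2^{-n}\epsilon$.

For $t\in D_{n+1}$, consider the function of $(\theta,\sigma)$
$$F_n+V+a\sum_iS_i(\sigma_i,t_i)=a\sum_{i\le d_n}(\theta_i-\tau_i(\sigma_i))^2+a\sum_i\{S_i(\sigma_i,t_i)-N_i(\sigma_i)\}.\tag{9}$$
By Lemma 4, near $t_i=\tau_i(\sigma_i)$ each brace is $(t_i-\tau_i(\sigma_i))^2$ times a nonvanishing function. So (9) has the nondegenerate critical point
$$\theta=\bar t,\qquad \sigma_i=\tau_i^{-1}(t_i).$$
It lies in the interior of $E_n'$, and its critical value is zero for every $t$.

By Proposition 2, approximate $V$ on $E_n'$ by a network of mass at most $C_n\sup|V|$, and attach this network at $P_n$. By Lemma 2, the critical point of (9) persists. By elimination, the resulting assembly has a branch on $D_{n+1}$ of supremum norm less than $2$. To check nondegeneracy, note that on each component a bounded linearized solution is a derivative of that component's branch. Its terminal values then lie in the kernel of the perturbed Hessian of (9), so they vanish.

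As the approximation improves, the action of the assembly tends to zero uniformly. Its branch tends to $z^n_{\bar t}$ on $\Omega_n$ and to the solutions of Lemma 4(2) on the wires. The mass bound does not change. If there is a new index $i$, choose the ball of $M_i$ inside its wire.

Fix an approximation good enough for (7) at stage $n+1$ and for the last inequality in (8). This is possible because $C_{n+1}$ was chosen in advance.

**Making the weight positive and smooth.** Apply Lemma 3 three times.

1. Insert the network at $P_n$.
2. Fill $Q_{n+1}$. Its boundary meets only the new wires, and it meets them transversally.
3. Mollify the weight, using a cutoff supported in $Q_{n+1}\setminus\overline Q_{n-1}$, so that it becomes smooth near $\overline Q_n$.

All required inequalities are strict. They survive if each operation is taken far enough before the next begins. This completes the induction.

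**Passing to the limit.** By (8), the weights stabilize on compact sets to a smooth $\rho>0$ with the stated properties. For $\|\theta\|_\infty<1/4$, the functions $z^n_{(\theta_1,\dots,\theta_{d_n})}$ converge in $L^2_{\rm loc}$, uniformly in $\theta$. They are bounded by $2$ and solve (5) on $Q_{n-1}$. Interior elliptic estimates therefore give convergence in $C^\infty$. This proves parts 1 and 2.

By (7) and Cauchy's estimate, $M_iz^n_\theta-\theta_i$ is $\frac12$-Lipschitz for $\|\cdot\|_\infty$ on the polydisc of radius $1/8$. Letting $n\to\infty$, we obtain
$$\|z_\theta-z_{\theta'}\|_\infty\ge|\theta_i-\theta_i'|-\tfrac12\|\theta-\theta'\|_\infty\qquad\text{for every }i.$$
This proves part 3. ∎

## 5 Conclusion

We decomposed the models satisfying the span criterion into efficient curves and exact models (Theorem 1). An exact model has one parameter on the line, but can have infinitely many in every higher dimension, with an arbitrarily prescribed base density on a compact set, up to normalization (Theorem 2).

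The construction is not explicit. It gives no pointwise control of the tails of $q_0$ and no quantitative lower bound on the Fisher information. It leaves open whether a shape condition, such as log-concavity, bounds the number of parameters.

## Appendix A Regularity conditions

A finite-dimensional model is *regular* if:

* **A1.** $q_\theta(x)$ is positive and smooth in $(x,\theta)$.
* **A2.** $s_j$, $\nabla s_j$ and $L_\theta s_j$ belong to $L^2(q_\theta)$, and $\mathrm E_\theta s_j=0$.
* **A3.** $I(\theta)$ is nonsingular.

Then $G$ is nonsingular too, since a centered function with zero gradient vanishes.

The slices in Theorem 2 also satisfy the further Stein identities that Nagai and Yano (2026a) assume for the Fisher and Wasserstein scores. Indeed, $\Phi_j=s_j/\lambda$, and (S1) applies to $s_j\nabla s_k$. Also, (S2) applies to the bounded function $s_{jk}=\partial_{\theta_k}s_j$, because
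$$L_\theta s_{jk}=-\lambda s_{jk}-\langle\nabla s_j,\nabla s_k\rangle.$$

On compact parameter sets with the true value in the interior, the common estimator is consistent and asymptotically linear. This is standard likelihood theory, since the model is identifiable and the derivatives of $\log q_\theta$ are bounded. The term $c(x)$ in (1) need not be integrable, but it does not affect the estimator.

## Appendix B Proof of Proposition 2

Call a network *cubic* if $U_v=\alpha_v\zeta^2+\beta_v\zeta^3$ with real coefficients. Its mass is $\sum_v(|\alpha_v|+|\beta_v|)$.

**Lemma 5.** *Let $D'\subset\mathbb C^d$ have radii $R=(R_1,\dots,R_d)$ in $(0,1]$. Every real polynomial $V=\sum_{|\alpha|\ge2}a_\alpha\theta^\alpha$ is computed on $D'$ by a cubic network with internal values of modulus at most $1/2$ and mass at most $C(D')\sum|\alpha|^{2d+2}|a_\alpha|R^\alpha$.*

*Proof.* First let all $R_i=1$. Let $N=\deg V$ and $t_k=\sum_{|\alpha|>k}|\alpha||a_\alpha|$.

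Layer $1$ consists of the terminals $y_{1,e_i}=\theta_i$. For $2\le k<N$, layer $k$ consists of variables $y_{k,\alpha}$ with $|\alpha|\in\{1,k\}$. For each $\alpha$ with $|\alpha|=k\ge2$, fix an index $j$ with $\alpha_j>0$. Put
$$\Pi_{k,e_i}=y_{k-1,e_i},\qquad \Pi_{k,\alpha}=y_{k-1,\alpha-e_j}\,y_{k-1,e_j}.$$
Consider the energy
$$\sum_\alpha a_\alpha\Pi_{|\alpha|,\alpha}+\sum_{k=2}^{N-1}t_k\sum_{|\alpha|\in\{1,k\}}\mu_{k,\alpha}(\Pi_{k,\alpha}-y_{k,\alpha}).$$
It has only quadratic and cubic terms. Its unique critical point has $y_{k,\alpha}=\theta^\alpha$ and value $V(\theta)$. It is nondegenerate because the constraints have a triangular invertible Jacobian.

At this point, $t_k\mu_{k,\alpha}$ is the derivative of the first sum with respect to $y_{k,\alpha}$, with the later layers recomputed. For $|\beta|>k$, the term $\Pi_{|\beta|,\beta}$ is a monomial of degree at most $|\beta|$ in layer $k$. Hence $|\mu_{k,\alpha}|\le1$.

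Call the terms with first index $k$ *block $k$*. There are $O(k^d)$ of them, with coefficients of modulus at most $t_{k-1}$. We make four rounds of replacements, each justified by elimination.

*Cubic terms.* Use
$$24abc=\sum_{\iota,\iota'=\pm1}\iota\iota'(a+\iota b+\iota'c)^3,\qquad L^3=\operatorname*{crit}_{y,\mu}\{y^3+\mu(L-y)\},$$
where $L$ is a linear form. The energy now consists of one-variable terms and bilinear terms $wxx'$, which we regard as edges.

*Drawing.* Place layer $k$ on the vertical line with abscissa $k$, with the terminals in the required order. Draw block $k$ in the strip between lines $k-1$ and $k$, using two segments in general position for each edge. The strip contains $O(k^{2d})$ crossings. Subdivide edges by
$$wxx'=\operatorname*{crit}_{y,\mu}w(x\mu-\mu y+yx')$$
until each crossing involves two short edges whose four endpoints lie on a small circle containing nothing else.

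*Crossings.* Let the crossing edges be $wx_1x_3$ and $w'x_2x_4$. Put $t=t_{k-1}$ and $L=x_1+x_2+(w/t)x_3+(w'/t)x_4$. Then
$$\operatorname*{crit}_y\,t(yL-y^2/2)=tL^2/2.$$
This differs from $wx_1x_3+w'x_2x_4$ only by squares and by multiples of $x_1x_2$, $x_2x_3$, $x_3x_4$ and $x_4x_1$. So the crossing can be replaced by a star and a four-cycle, which together are planar.

*Signs.* For $w>0$, use
$$wxx'=\operatorname*{crit}_y\,w\{-y(x+x')-y^2/2\}-w(x^2+x'^2)/2.$$
All edge coefficients are now negative.

All variables at the critical point are bounded by an absolute constant. Rescale the internal ones by a positive constant to make them at most $1/2$. Finally, write $-cxx'=\frac c2(x-x')^2-\frac c2(x^2+x'^2)$.

Block $k$ now has $O(k^{2d})$ terms with coefficients $O(t_{k-1})$. The total mass is thus
$$O\Big(\sum_kk^{2d}t_{k-1}\Big)=O\Big(\sum_\alpha|\alpha|^{2d+2}|a_\alpha|\Big).$$
For general radii, apply this to $V(R_1\theta_1,\dots,R_d\theta_d)$ and undo the scaling of the terminals before the final step. ∎

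Say that $V$ is *$(\eta,M)$-realizable* if a logarithmic network of mass at most $M$ computes a function within $\eta$ of $V$. The domain is the unit polydisc unless stated otherwise. Call $(\eta,M)$ *attainable* if all four functions $\pm\zeta^2,\pm\zeta^3$ are $(\eta,M)$-realizable.

Multiplying all $c_{vw}$ and $m_v$ by a positive number multiplies the computed function by that number. A one-terminal network can also be attached at any vertex without creating crossings. We may therefore replace each $U_v$ in a cubic network by its approximation. Internal values are at most $1/2$, so Cauchy's estimates, Lemma 2 and elimination give the following rule.

> **(R)** If $(\eta,M)$ is attainable and a network from Lemma 5, of mass $m$, computes $V$ on $D'$, then $V$ is $(C\eta,mM)$-realizable on $D'$. The constant $C$ depends only on the cubic network, and not on $r$.

Lemma 2 proves (R) for small $\eta$. For other $\eta$, enlarge $C$ and use the network with no edges and no mass.

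**Lemma 6.** *There are $r\in(0,1/10]$ and $M_*<\infty$ such that $(\eta,M_*)$ is attainable for every $\eta>0$.*

*Proof.*

**Step 1: higher powers.** We claim that there is $A\ge1$, independent of $r$, such that attainability of $(\eta,M)$ makes $\pm w\zeta^k$ $(A^k\eta,A^kM)$-realizable for all $k\ge1$.

For $k=1$, this is (R). For the inductive step, use
$$w\zeta^{k+1}=\operatorname*{crit}_{y,\mu}\{2y\zeta^k+2\mu(w\zeta-2y)\},$$
with critical point $y=w\zeta/2$, $\mu=\zeta^k/2$. The second summand is a fixed polynomial. Realize it by (R), with terminals in the order $w,\mu,y,\zeta$. Attach the network for the first summand on the outside, between $y$ and $\zeta$. Then $w$ and $\zeta$ remain on the outer face.

The Hessian in $(y,\mu)$ is constant, and the energy is bounded uniformly in $k$. So Lemma 2 gives error $C'(2A^k+C)\eta$ and mass $(2A^k+C)M$, with absolute constants, provided this error is at most $1$. Otherwise the empty network suffices. The negative sign is treated in the same way, and a large $A$ closes the induction.

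Merging the terminals $w$ and $\zeta$ shows that $\pm\zeta^k$ is $(A^k\eta,A^kM)$-realizable for $k\ge2$.

**Step 2: the first two coefficients.** Temporarily take $r=1$ and work near $\zeta=0$. Suppose a one-terminal logarithmic network is nondegenerate at zero, with vertex values $\gamma_v\zeta+O(\zeta^2)$. Its critical value is
$$-\tfrac12\Big(\sum m_v\gamma_v\Big)\zeta^2-\tfrac16\Big(\sum m_v\gamma_v^3\Big)\zeta^3+O(\zeta^4).$$
The first coefficient follows by summing the derivatives of the energy over all vertices. The second follows from stationarity.

Consider these three paths, each starting at the terminal.

| Edge constants $c$ | Masses $m$ | $\gamma$ | $(\sum m\gamma,\ \sum m\gamma^3)$ |
|---|---|---|---|
| none | $1$ | $1$ | $(1,1)$ |
| $1$ | $0,\ 3$ | $1,\ -\frac12$ | $(-\frac32,-\frac38)$ |
| $15,\ 24$ | $0,\ 45,\ 40$ | $1,\ \frac12,\ -\frac34$ | $(-\frac{15}2,-\frac{45}4)$ |

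The internal Hessians of the last two have determinants $-2$ and $-480$. The three vectors in the last column span $\mathbb R^2$, and their combination with coefficients $10,\frac83,\frac45$ is zero. Their nonnegative combinations therefore cover $\mathbb R^2$.

Joining multiples of these paths at the terminal gives, for $j=2,3$ and either sign, a network with value
$$V(\zeta)=\pm\zeta^j+\sum_{k\ge4}v_k\zeta^k.$$
For general $r$, the same network multiplied by $r^{2-j}$ has value
$$r^{-j}V(r\zeta)=\pm\zeta^j+\sum_{k\ge4}v_kr^{k-j}\zeta^k.$$
As $r\to0$, its internal values tend to $\gamma_v\zeta$, where $|\gamma_v|\le3/4$. Fix $r\le1/10$ so small that all four networks compute these functions on the unit disc and
$$\sum_{k\ge4}|v_k|r^{k-j}A^k\le\tfrac14.$$
Let $M_0$ bound their masses.

**Step 3: iteration.** Suppose $(\eta,M)$ is attainable. Truncate each series above with error at most $\eta/4$, and cancel its terms of degree at least four by Step 1. This shows that $(\eta/2,\ M_0+M/4)$ is attainable. Since $(1,0)$ is attainable, so is $(2^{-n},2M_0)$ for every $n$. ∎

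*Proof of Proposition 2.* The Taylor polynomials of $V$ converge uniformly on $D'$. By Cauchy's estimates and Lemma 5, they are computed by cubic networks of mass at most $C\sup_D|V|$, with $C$ independent of the degree. Apply (R) to each with $(\eta,M_*)$, and let $\eta\to0$. ∎

## Appendix C Proofs of Lemmas 3 and 4

### C.1 Estimates at a tip

Put $\nu=2p/(p-1)$. In polar coordinates $(t,\omega)$ on a tip, $\rho\,dx$ is a multiple of $dt\,d\omega$. Let $\bar v(t)$ be the angular mean of $v$, and let $A_t$ be the part of the tip between radii $t$ and $2t$. The Cauchy–Schwarz and scaled Poincaré–Sobolev inequalities give
$$|\bar v(t)-\bar v(t')|\le C|t-t'|^{1/2}\|\nabla v\|_{L^2(\rho)},\qquad \Big(\frac1t\int_{A_t}|v-\bar v(t)|^\nu\rho\Big)^{1/\nu}\le Ct^{1/2}\|\nabla v\|_{L^2(\rho)}.\tag{10}$$
The gradient norms are taken between the two radii and over $A_t$, respectively.

Thus the tip value $v(P)=\bar v(0+)$ is a continuous functional, and the average of $|v-v(P)|^2$ over $A_t$ is $o(t)$. This has three consequences.

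* For real $v$, the tip value of $(v-b)_+$ is $(v(P)-b)_+$.
* Cutting off $v-v(P)$ across $A_t$ shows that functions constant near the vertex on each tip are dense in $\mathcal H$.
* Summing over dyadic shells shows that $\mathcal H$ embeds in $L^\nu(\rho)$, and compactly in $L^2(\rho)$. The first embedding is uniform when the tip is truncated at a small inner radius.

### C.2 The linear problem

Fix $\kappa\ge1$. Let $z=T(\theta,f)$ be the unique element of $\mathcal H$ with tip values $\theta$ such that
$$\int\rho\,\{\nabla z\cdot\nabla\phi+\kappa(z-f)\phi\}=0\qquad\text{for all test functions }\phi.\tag{11}$$

Each family of media below is divided into a fixed number of pieces. A piece is either a possibly truncated tip, or a fixed Lipschitz set dilated by a factor at most $1$ on which $\sup\rho/\inf\rho$ is uniformly bounded. For each piece $B$, therefore,
$$\rho(B)\|v\|_{\nu,B}^2\le C_0\|v\|_{\mathcal H}^2$$
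uniformly in the family. Here $\rho(B)=\int_B\rho$, and $\|\cdot\|_{\nu,B}$ refers to the probability measure $\rho\,dx/\rho(B)$ on $B$.

We claim that, uniformly in the family and for every bounded $f_0$,
$$\|T(\theta,f)\|_\infty\le\max(\|\theta\|_\infty,\|f_0\|_\infty)+C\kappa\sum_B\|f-f_0\|_{2p,B}.\tag{12}$$
By rotating and taking real parts, it suffices to treat real data. If $f=f_0$, test (11) with $(z-b)_+$, where $b$ is the maximum in (12). By linearity, it remains to consider $\theta=0$ and $f$ supported in one piece $B$.

For $b\ge0$, let $\phi=(z-b)_+$, and let $a(b)$ be the normalized measure of $B\cap\{z>b\}$. Since $1/(2p)+1/\nu=1/2$, Hölder's inequality gives
$$\|\phi\|_{\mathcal H}^2\le\kappa\rho(B)\|f\|_{2p,B}\|\phi\|_{\nu,B}\,a(b)^{1/2}.\tag{13}$$
Hence $(b'-b)^\nu a(b')\le M^\nu a(b)^{\nu/2}$ for $b'>b$, where $M=C_0\kappa\|f\|_{2p,B}$.

Stampacchia's lemma (Kinderlehrer and Stampacchia, 1980, Lemma II.B.1) says that a nonincreasing function $0\le a\le1$ with this property, for $\nu>2$, vanishes at $b=2^{\nu/(\nu-2)}M$. By (13), $\phi$ then vanishes on the whole domain. Applying the same argument to $-z$ proves (12).

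### C.3 Proof of Lemma 3

In each case, we identify the pieces with fixed reference pieces. The operators $T_k$ then act on one space $L^{2p}$ of a finite measure. We shall find a compact limit operator $T_\infty$ such that
$$f_k\rightharpoonup f\text{ in }L^{2p}\quad\Longrightarrow\quad T_k(\theta,f_k)\to T_\infty(\theta,f)\text{ in }L^{2p}.\tag{14}$$
We shall also check that the given branch extends to a nondegenerate solution, of supremum norm less than $2$, of
$$z_\theta=T_\infty(\theta,h(z_\theta)),\qquad h(\zeta)=\zeta+g'(\zeta)/\kappa.\tag{15}$$
This extension does not depend on $\kappa$.

**Why this suffices.** By reflexivity and compactness, (14) implies that $T_k\to T_\infty$ in operator norm as maps into $L^{2p}$. The limit also satisfies (12).

Choose $\kappa$ so large that $f_\theta=h(z_\theta)$ has supremum norm less than $2$ on $D$. By (12), there is a fixed $L^{2p}$-tube around $f_\theta$ on which $\|T_k(\theta,f)\|_\infty\le b<2$ for all $k$. On this tube, the maps
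$$\Psi_k(\theta,f)=f-h(T_k(\theta,f))$$
are bounded and holomorphic, and they converge uniformly to $\Psi_\infty$.

The derivative of $\Psi_\infty$ at $f_\theta$ is the identity minus a compact operator. It is injective by nondegeneracy, hence invertible. Lemma 2 gives nondegenerate zeros $f^k_\theta\to f_\theta$, and $T_k(\theta,f^k_\theta)$ are the required branches.

For the actions, let $\chi_i$ be a radial cutoff on the $i$th remaining tip, equal to $1$ near its vertex and supported where the weight is unchanged. Since $\partial_{\theta_i}z_\theta-\chi_i$ is a test function,
$$\partial_{\theta_i}F=\int\rho\,\{\nabla z_\theta\cdot\nabla\chi_i-g'(z_\theta)\chi_i\}=-\int\rho\,\{z_\theta\chi_i''+g'(z_\theta)\chi_i\},$$
where $\chi_i''$ is the second radial derivative. All actions vanish at $0$, so they converge uniformly.

It remains to establish (14) and (15). By (12), convergence in measure suffices for (14).

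**(a) Insertion.** Thicken the graph inside the unit ball. Vertices become connected Lipschitz sets $B_v$ with disjoint closures. Edges become Lipschitz tubes $B_e$ with disjoint closures, touching the vertex sets only along their two end faces. Each terminal set continues the cone of its tip into the ball, and nothing else touches the unit sphere. Choose the sets so that their union with the exterior cones is Lipschitz. For $p=2$, this uses planarity and the order of the terminals.

Let $k_e\in(0,\infty)$ be the least Dirichlet integral on $B_e$ of a function equal to $0$ and $1$ on the end faces. Replace the part of $\Omega$ within distance $\delta$ of $P$ by this configuration dilated by $\delta$. Use the weights
$$\frac{m_v+\delta}{|\delta B_v|}\ \text{ on }P+\delta B_v,\qquad \frac{\delta^{2-p}c_e}{k_e}\ \text{ on }P+\delta B_e.$$
The mass in the ball tends to $\sum m_v$. The reference space is the disjoint union of $(\Omega,\rho\,dx)$ and the undilated pieces. We extend solutions by zero on the deleted part of $\Omega$.

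Let $z_\delta=T_\delta(\theta,f_\delta)$ with $f_\delta\rightharpoonup f$. Testing with $z_\delta-\sum\theta_i\chi_i$ bounds its energy. In the undilated variables, the coefficient of the Dirichlet integral is $c_e/k_e$ on $B_e$, and it tends to infinity on $B_v$.

Along a subsequence, $z_\delta$ therefore converges weakly in $H^1$ and strongly in $L^2$ on these pieces, and in the corresponding weighted spaces on $\Omega$ away from $P$. The limit $z$ is a constant $z_v$ on each $B_v$. By (10) and the continuity of traces, at a terminal this constant is the tip value of $z$.

Take test functions that are constant on each $B_v$ and near $P$ on the adjoining tips, with matching traces on the tubes. Passing to the limit in (11) gives
$$\int_\Omega\rho\,\{\nabla z\cdot\nabla\phi+\kappa(z-f)\phi\}+\sum_e\frac{c_e}{k_e}\int_{B_e}\nabla z\cdot\nabla\phi+\kappa\sum_vm_v(z_v-\bar f_v)\phi_v=0,$$
where $\bar f_v$ is the average of $f$ on $B_v$.

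On each tube, $z$ is thus the harmonic interpolation of its end values, and the tube term equals $c_{vw}(z_v-z_w)(\phi_v-\phi_w)$. By density, this is the linear problem for the assembly. Its solution is unique, because a component of the graph with no terminal and no mass would contradict nondegeneracy of the network.

This defines $T_\infty$ and proves (14). Compactness follows from the piecewise $H^1$ bounds and (12). The given branch, interpolated on the tubes, satisfies (15).

**(b) Filling.** Choose a ball in $\Omega\cap Q$, with center $x_0$ and radius $R$. Put $\omega(x)=\exp(-N\|x-x_0\|^2)$, where $N$ is fixed below. Give $Q\setminus\overline\Omega$ the weight $\eta\omega$, and let $\eta\to0$.

The solutions $z_\eta$ of (11) are bounded in $\mathcal H(\Omega)$. Let $\mathcal E$ be a bounded Sobolev extension operator from $\Omega$ to $\Omega\cup Q$. Testing with $z_\eta-\mathcal E(z_\eta|_\Omega)$ and dividing by $\eta$ shows that they are also bounded in $H^1(Q)$.

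Testing with $\mathcal E\phi$ shows that every weak limit solves the original linear problem on $\Omega$. The limit also solves (11) with weight $\omega$ against
$$\mathcal H_0=\{\phi\in H^1(Q):\phi=0\text{ on }\Omega\cap Q\}.$$
These two conditions determine it uniquely. This proves (14), with a compact $T_\infty$.

To extend the branch, let $\mathcal G$ be the Green operator of the form $\int_Q\omega\nabla v\cdot\nabla\phi$ on $\mathcal H_0$, with respect to $\omega\,dx$. For large $N$, put
$$\beta(x)=\frac{\|x-x_0\|^2}{4NR^2-2p}.$$
Then $-\omega^{-1}\nabla\cdot(\omega\nabla\beta)\ge1$ outside the ball, and $\beta$ has nonnegative outward derivative on $\partial Q$. Testing with $(\mathcal Gf-\beta)_+$ for real $|f|\le1$ gives
$$\|\mathcal G\|_{L^\infty\to L^\infty}\le\sup_Q\beta=O(1/N).$$

Let $\tilde z_\theta$ be the $\omega$-harmonic extension of the given branch, which has the same supremum norm. For large $N$, the equation $z=\tilde z_\theta+\mathcal Gg'(z)$ is solved by contraction, holomorphically in $\theta$ and with supremum norm less than $2$. A bounded linearized solution vanishes on $\Omega$ by hypothesis, and then on $Q$ by contraction. This gives (15).

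**(c) Smoothing.** The solutions of (11) are bounded in the fixed space $\mathcal H$. For each test function, $(\rho_k/\rho)\phi$ and $(\rho_k/\rho)\nabla\phi$ converge strongly in $L^2(\rho)$. Weak limits therefore solve (11) with weight $\rho$, and the compact embedding gives (14). Here (15) is the given branch. ∎

### C.4 Proof of Lemma 4

After undoing the dilation, the energy of a wire is
$$\int_{W_i}\rho\,\{\tfrac12\nabla z\cdot\nabla z-\ell^2g(z)\}.$$
Connectedness and the compact embedding give a Poincaré inequality for test functions. So the estimates of Section C.2 also apply without the term $\kappa z$, and the Green operator $\mathcal G$ maps $L^\infty$ boundedly into $\mathcal H\cap L^\infty$.

Let $\chi$ be the weighted harmonic function with tip values $0$ and $1$. Then $0\le\chi\le1$ and $c_i=\int\rho\|\nabla\chi\|^2>0$. For small $\ell$, the equation
$$z=\sigma+(t-\sigma)\chi+\ell^2\mathcal Gg'(z)$$
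is solved by contraction for $|\sigma|,|t|\le3$. This gives a branch with
$$z=\sigma+(t-\sigma)\chi+O(\ell^2),\qquad S_i=\tfrac12c_i(t-\sigma)^2+O(\ell^2).$$

By Cauchy's estimates and Lemma 2, the equation $\partial_tS_i=0$ has a nondegenerate solution $\tau_i(\sigma)=\sigma+O(\ell^2)$ for $|\sigma|\le5/2$. Hence $\tau_i'=1+O(\ell^2)$ for $|\sigma|\le2$, and $\tau_i^{-1}(t)=t+O(\ell^2)$ for $|t|\le1/2$. Both assertions follow for small $\ell$. ∎
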